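# Exact Memory Exponents for Online Control under Bounded and Persistent STL Tasks with Nonsingular Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much memory an online controller needs to enforce a signal temporal logic (STL) task on an uncertain discrete-time system, in the worst case over systems. The tasks have the form $\varphi_0\wedge\mathsf G_{[0,\infty)}\varphi_1$, where $\varphi_0,\varphi_1$ are bounded formulas with arbitrary nesting and nonsingular intervals ($a<b$). Let $N$ be the number of samples per time unit. We prove that the optimal number of memory states is either $2^{\Theta(N)}$ or $\Theta(N^d)$ for an integer $d$. Both the alternative and $d$ are computable from the task. In the second case, a sound and complete reachability-based controller stores $d$ integers of size $O(N)$ and a bounded number of bits, and fewer such integers do not suffice. The restriction on intervals is necessary. With singular intervals, bounded formulas attain every exponent $r+1-r/p$ with integers $1\le r\le p$, for example $3/2$.

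**Keywords:** signal temporal logic, uncertain systems, online control synthesis, controller memory, automatic partial orders

## 1 Introduction

### 1.1 Motivation and Related Work

A controller for a timed task must remember enough of the past to know which obligations remain. For STL (Maler and Nickovic, 2004), synthesis methods make very different choices about what to keep. Mixed-integer methods keep a window of past samples (Raman et al., 2015; Sadraddini and Belta, 2015). Learning methods use flags or memory lists (Venkataraman et al., 2020; Bozkurt et al., 2026).

The tube-based temporal logic tree of Yu et al. (2021) keeps one *activation time* for each reachable tube. The number of stored times is thus independent of the sampling rate. However, the tree underapproximates the formula, and nestings such as $\mathsf{GF}$ are excluded because their arguments must be monitored in parallel. Later work handles deeper nesting (Yu et al., 2024; Peng et al., 2026; Rousseas and Dimarogonas, 2026). These constructions raise a basic question. Which tasks admit a *complete* controller with a fixed number of stored times, and what is the least such number?

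Automata theory gives part of the answer. Nonsingular formulas translate into nondeterministic timed automata (Alur et al., 1996). These cannot always be determinized (Maler et al., 2005), although determinization is possible for bounded-response properties under a bound on signal variability (Maler et al., 2007). Moreover, a controller sees the system state, and may need far less memory than a deterministic monitor.

Colcombet et al. (2014) showed that the memory required by a safety objective is the size of the largest antichain of its residual languages. This characterizes the memory at each fixed sampling rate, but does not say how it grows. Mestel (2019) computed the antichain growth of regular languages under lexicographic partial orders. The orders arising from STL are more general, and their exponents need not be integers, as we show. To our knowledge, the optimal growth rate has not been determined for arbitrarily nested STL.

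### 1.2 Main Contributions and Organization

We consider tasks $\varphi_0\wedge\mathsf G_{[0,\infty)}\varphi_1$ with $\varphi_0,\varphi_1$ bounded. Memory is measured in the worst case over systems, with the current state and time available to the controller.

1. For nonsingular intervals, the optimal memory is either $\Theta(N^d)$, with $d$ an integer, or $2^{\Theta(N)}$. The alternative and the exponent are computable (Theorem 5.1).
2. In the polynomial case, we give a sound and complete online controller with $d$ integer registers of size $O(N)$. This number is optimal (Theorem 5.1).
3. With singular intervals, we construct bounded formulas whose optimal memory is $\Theta(N^{r+1-r/p})$, for all integers $1\le r\le p$ (Theorem 6.1).

The central step shows that, in the polynomial case, the order on residual tasks is governed by finitely many convex cones. Each cone yields a chain cover and an antichain of matching order.

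Section 2 formulates the problem. Section 3 represents the residual tasks for all $N$ by one finite automaton. Section 4 computes their width. Section 5 gives the controller and the main theorem. Section 6 contains examples and the fractional exponents, and Section 7 concludes.

**Notation.** Intervals of instants contain integers only. The sign $\operatorname{sgn}\delta$ of a vector is taken coordinatewise, and $e_i$ is a unit vector. The *width* of a finite partial order is the size of its largest antichain. By Dilworth (1950), it equals the least number of chains covering the order. Asymptotic constants may depend on the task and its alphabet, but not on $N$ or the system.

## 2 Preliminaries and Problem Formulation

### 2.1 System dynamics

Fix finitely many predicates and a nonempty set $\Sigma$ of admissible truth assignments to them. A *system* is
$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in X,\quad u_k\in U,\quad w_k\in W,$$
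together with a labelling $\lambda:X\to\Sigma$. The sets $X,U,W$ are arbitrary and nonempty. A trajectory produces the *signal* $\lambda(x_0)\lambda(x_1)\cdots\in\Sigma^\omega$. A *policy* chooses $u_k$ as a function of $x_0,\dots,x_k$.

**Definition 2.1.** A *controller with memory set $M$* consists of an initial value $m_0\in M$ and maps
$$u_k=\nu_k(m_k,x_k),\qquad m_{k+1}=\zeta_k(m_k,x_k).$$

The case $|M|=1$ is time-varying state feedback.

### 2.2 Signal temporal logic

*Bounded formulas* are given by
$$\varphi::=\top\mid\mu\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\mathsf U_{[a,b]}\varphi_2,$$
where $\mu$ is a predicate and $0\le a\le b$ are integers. Rational bounds reduce to this case by a change of time unit.

At *resolution* $N\ge1$, the formula $\varphi_1\mathsf U_{[a,b]}\varphi_2$ holds at $t$ if there is a *witness* $t'\in[t+aN,t+bN]$ such that $\varphi_2$ holds at $t'$ and $\varphi_1$ holds throughout $[t,t']$. As usual, $\mathsf F_I\varphi=\top\mathsf U_I\varphi$ and $\mathsf G_I\varphi=\neg\mathsf F_I\neg\varphi$. Increasing $N$ can be read as sampling faster or as lengthening all deadlines.

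The horizon $\|\varphi\|$ is the largest sum of upper bounds along a branch of the syntax tree. The truth of $\varphi$ at $t$ depends only on the letters in $[t,t+\|\varphi\|N]$.

**Definition 2.2.** A *task* is $\Phi=\varphi_0\wedge\mathsf G_{[0,\infty)}\varphi_1$, with $\varphi_0,\varphi_1$ bounded. Its language $L_N$ consists of the signals satisfying $\varphi_0$ at $0$ and $\varphi_1$ at every instant. The task is *nonsingular* if all its intervals satisfy $a<b$.

Taking $\varphi_1=\top$ gives every bounded formula. The language $L_N$ is closed: a signal belongs to $L_N$ if each of its prefixes extends to a member of $L_N$. Throughout, $h$ is an integer larger than $\|\varphi_0\|$ and $\|\varphi_1\|$.

### 2.3 Regular languages

We use three classical results.

- **Büchi's theorem** (1960). A set of finite words definable in monadic second-order logic is effectively regular.
- **Dickson's lemma** (1913). Every increasing sequence of upward-closed subsets of $\mathbb N^m$ stabilizes.
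- **The growth dichotomy** (Szilard et al., 1992; Gawrychowski et al., 2010). A regular language either contains a set $\gamma\{\alpha,\beta\}^*\gamma'$ with $\alpha\ne\beta$ and $|\alpha|=|\beta|$, or is a finite union of *patterns* $\gamma_0\alpha_1^*\gamma_1\cdots\alpha_m^*\gamma_m$ with nonempty $\alpha_i$. The alternative and the words involved are computable.

### 2.4 Problem formulation

A task is *robustly satisfiable* from $x_0$ if some policy produces a signal in $L_N$ under every disturbance sequence.

**Definition 2.3.** The *memory* $\operatorname{mem}_\Phi(N)$ is the least $m\ge1$ with the following property. For every system and every $x_0$ from which $\Phi$ is robustly satisfiable at resolution $N$, some controller with $|M|\le m$ enforces $\Phi$ from $x_0$.

**Problem 2.1.** Given $\Phi$ and $\Sigma$, determine the order of growth of $\operatorname{mem}_\Phi(N)$, and construct a controller attaining it.

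## 3 Residual Tasks and Their Folded Representation

### 3.1 Residuals and folding

**Definition 3.1.** The *residual* of a history $y\in\Sigma^k$ is $R(y)=\{v\in\Sigma^\omega:yv\in L_N\}$. Let $\mathcal Q_k$ be the set of these residuals, ordered by inclusion, and put
$$\operatorname{wid}(N)=\sup_k\operatorname{width}(\mathcal Q_k).$$

To treat all resolutions together, we use the stacking device of Ouaknine et al. (2009). Place the instant $jN+i$, with $0\le i<N$, in row $j$ and column $i$. An array with a fixed number of rows is then a word of $N$ columns over a fixed alphabet. We call this word its *folding*.

For $t=jN+i$ and $t'=j'N+i'$, we have
$$t'\ge t+aN\iff j'>j+a\ \text{ or }\ (j'=j+a\text{ and }i'\ge i).$$
The right side does not mention $N$. Büchi's theorem therefore gives the following principle.

**(R)** A property of arrays with a fixed number of rows is effectively regular if it is built from tests of entries, comparisons $t'\ge t+aN$, Boolean connectives, and quantifiers over instants or over further such arrays.

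*Duplicating* a column turns a signal at resolution $N$ into one at resolution $N+1$.

**Lemma 3.1.** Duplication preserves the truth of every bounded formula at corresponding instants. Consequently, $\operatorname{wid}(N)$ is nondecreasing.

*Proof.* Let $\pi$ send each new instant to the instant it copies. This map is nondecreasing and onto, and $\pi(t+N+1)=\pi(t)+N$. It maps $[t,t']$ onto $[\pi(t),\pi(t')]$, and therefore maps $[t+a(N+1),t+b(N+1)]$ onto $[\pi(t)+aN,\pi(t)+bN]$. The first claim follows by induction on the formula.

Now let $R(y_1),\dots,R(y_n)$ be an antichain in $\mathcal Q_k$, and choose $v_{ij}\in R(y_i)\setminus R(y_j)$ for $i\ne j$. Duplicating column $0$ turns $y_lv_{ij}$ into $y_l'v_{ij}'$. Here $y_l'$ depends only on $y_l$, the continuation $v_{ij}'$ depends only on $v_{ij}$, and all $y_l'$ have the same length. Thus the $R(y_l')$ form an antichain at resolution $N+1$. ∎

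### 3.2 Signatures

For the rest of Section 3 and in Section 4, $\Phi$ is nonsingular. The future can then influence the past through only boundedly many instants. This is the bounded-variability idea of Alur et al. (1996).

**Definition 3.2.** Given a signal, an instant $k$, and a subformula $\theta=\theta_1\mathsf U_{[a,b]}\theta_2$ of $\varphi_0$ or $\varphi_1$, let
$$S_\theta^k=\{t<k:\ \exists t'\in[t+aN,t+bN],\ t'\ge k,\ \theta_2\text{ holds at }t',\ \theta_1\text{ holds on }[k,t']\}.$$
Negative $t$ are allowed. The *signature at $k$* is the tuple of sets $S^k_\theta-k\subseteq[-hN,0)$.

The signature depends only on the letters in $[k,k+hN)$.

**Lemma 3.2.**

(i) Each $S_\theta^k$ is a union of at most $h+2$ intervals. In particular, there are $N^{O(1)}$ signatures.

(ii) Suppose two signals agree before $k$ and have the same signature at $k$. Then every subformula of $\varphi_0,\varphi_1$ has the same truth value in both at every $t<k$. Their signatures at every $k_0\le k$ also agree.

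*Proof.* The set $S_\theta^k$ is the intersection of $[k-hN,k)$ with a union of intervals $[t'-bN,t'-aN]$. Each of these has more than $N$ elements, since $a<b$. Hence at most $h$ components avoid both ends of $[k-hN,k)$. This proves (i).

For $t<k$, the formula $\theta$ holds at $t$ exactly when it has a witness before $k$, or $\theta_1$ holds on $[t,k)$ and $t\in S_\theta^k$. Induction on subformulas gives the first claim of (ii). Similarly, an instant $t<k_0$ lies in $S_\theta^{k_0}$ exactly when the defining condition holds with some $t'<k$, or $\theta_1$ holds on $[k_0,k)$ and $t\in S_\theta^k$. This gives the second claim. ∎

### 3.3 Reduction to a bounded number of rows

Write $c\to c'$ if some signal has signature $c$ at $0$, has signature $c'$ at $N$, and satisfies $\varphi_1$ on $[0,N)$. Call the first row of such a signal a *label* of the step. Lemma 3.2(ii) gives a gluing rule.

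**(G)** If $y$ labels $c\to c'$ and $v$ has signature $c'$ at $0$, then $yv$ has signature $c$ at $0$ and satisfies $\varphi_1$ on $[0,N)$.

Call $c$ *live* if it is the signature at $0$ of a signal satisfying $\varphi_1$ everywhere. The next proof uses the termination argument for gap-order constraints of Revesz (1993).

**Lemma 3.3.** There is a computable $n_0$, independent of $N$, such that every nonempty $\to$-path can be replaced by one with the same endpoints and between $1$ and $n_0$ steps. The folded live signatures form an effectively regular language.

*Proof.* Let $E_n$ be the set of folded pairs $(c,c')$, over all $N$, joined by a path with between $1$ and $n$ steps. The definition of $\to$ involves only $h+1$ rows of a signal. So $E_n$ is effectively regular by (R).

Duplication replaces each signature set at a row boundary by its preimage under $\pi$, by the argument of Lemma 3.1. Thus $E_n$ is closed under duplicating a column.

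By Lemma 3.2(i), a folded pair consists of boundedly many blocks of equal columns. There are finitely many possible sequences of block letters. For each sequence, the vectors of block lengths occurring in $E_n$ form an upward-closed set. By Dickson's lemma, $E_{n_0}=E_{n_0+1}$ for some $n_0$, which is found by testing equality of regular languages. Then $E_{n_0}$ is the transitive closure of $\to$.

A live signature starts an infinite path. Conversely, let $c_0\to c_1\to\cdots$ have labels $y_0,y_1,\dots$, and let $v_n$ have signature $c_n$ at $0$. By (G), the signal $y_0\cdots y_{n-1}v_n$ has signature $c_0$ at $0$ and satisfies $\varphi_1$ on its first $n$ rows. The signature and each truth value depend on finitely many letters. Hence $y_0y_1\cdots$ shows that $c_0$ is live.

For each $N$ there are finitely many signatures. So $c$ is live exactly when $(c,c')$ and $(c',c')$ lie in $E_{n_0}$ for some $c'$. This is a regular condition. ∎

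Put $H=2h+n_0+1$. Fold a history of length $k\le HN$ into $H$ rows, filling the remaining entries with blanks. For folded histories, write $y\preceq y'$ if they have the same $N$ and $k$, and $R(y)\subseteq R(y')$.

**Proposition 3.1.**

(i) If $k\equiv i\pmod N$ and $0\le i<N$, then $\mathcal Q_k\subseteq\{\emptyset\}\cup\bigcup_{j<H}\mathcal Q_{jN+i}$.

(ii) The relation $\preceq$ is effectively regular, as a language of pairs read column by column.

*Proof.* (i) Two histories of length at least $hN$, with nonempty residuals and the same last $hN$ letters, have equal residuals. Indeed, $\varphi_0$ and all instances of $\varphi_1$ starting before these letters are already decided, and are true.

Let $|y|=jN+i$ with $j\ge H$, and let $yv\in L_N$. The signatures of $yv$ at $hN$ and $(j-h)N$ are joined by a path. Replace rows $h,\dots,j-h-1$ by the labels of a path with at most $n_0$ steps. By (G) and Lemma 3.2(ii), the resulting signal $y'v$ lies in $L_N$. The history $y'$ has the same last $hN$ letters as $y$, so $R(y')=R(y)$. Its length is below $HN$ and congruent to $i$.

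(ii) Call a word of length $(H+h)N$ *good* if it satisfies $\varphi_0$ at $0$ and $\varphi_1$ on $[0,HN)$. For histories $y,y'$ of equal length, we claim that $R(y)\not\subseteq R(y')$ exactly when some $z$ satisfies the following conditions:

- $yz$ is good and $y'z$ is not;
- the signature of $yz$ at $HN$ is live.

For necessity, truncate a member of $R(y)\setminus R(y')$. For sufficiency, replace everything from $HN$ on by a signal with that signature satisfying $\varphi_1$ everywhere, and apply Lemma 3.2(ii). The conditions are regular by (R) and Lemma 3.3. ∎

## 4 The Width of the Residual Order

For each $N$, each $k\le HN$ and each $R\in\mathcal Q_k$, select the lexicographically least folded history of length $k$ with residual $R$. The selected words form an effectively regular language $D$, by Proposition 3.1(ii). We apply the growth dichotomy to $D$.

### 4.1 The exponential case

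**Proposition 4.1.** If $D$ contains $\gamma\{\alpha,\beta\}^*\gamma'$ with $\alpha\ne\beta$ and $|\alpha|=|\beta|$, then $\operatorname{wid}(N)=2^{\Theta(N)}$.

*Proof.* For $N=|\gamma\gamma'|+n|\alpha|$, some $\mathcal Q_k$ has at least $2^n/(HN+1)$ elements. For large $n$ this forces $k\ge1$.

Classify continuations by their signature and by whether they satisfy $\varphi_1$ everywhere. By Lemma 3.2, there are $N^{O(1)}$ classes, and every member of $\mathcal Q_k$ is a union of classes. Every chain therefore has $N^{O(1)}$ elements. Dilworth's theorem gives width at least $2^n/N^{O(1)}$, and Lemma 3.1 extends the exponential bound to all large $N$.

The upper bound follows from $|\mathcal Q_k|\le1+H|\Sigma|^{HN}$. ∎

### 4.2 Patterns and their cones

Assume now that $D$ is a finite union of patterns. By splitting exponents into residue classes, arrange that all loops $\alpha_i$ have a common length $\ell$. Parametrize a pattern by
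$$z(q)=\gamma_0\,\alpha_1^{q_1-q_0}\,\gamma_1\,\alpha_2^{q_2-q_1}\cdots\alpha_m^{q_m-q_{m-1}}\,\gamma_m,\qquad 0=q_0\le q_1\le\dots\le q_m.$$
We call the $q_i$ *breakpoints* and the differences $q_i-q_{i-1}$ *gaps*.

We first identify the breakpoints fixed by $N$ and $k$. Along a folded history, the number of filled entries per column is constant, except for at most one drop by one. Considering the word with all gaps equal to $2$ shows that this number is constant within each loop. So, for $m\ge1$, there are $e$ and $0\le\kappa<m$ such that it equals $e+1$ in $\alpha_1,\dots,\alpha_\kappa$ and $e$ in the other loops. Therefore
$$N=\text{const}+\ell q_m,\qquad k=\text{const}+\ell(eq_m+q_\kappa).$$
Fixing $(N,k)$ is equivalent to fixing $(q_m,q_\kappa)$.

Put $J=\{1,\dots,m-1\}\setminus\{\kappa\}$. We identify $\mathbb R^J$ with the vectors in $\mathbb R^m$ that vanish outside $J$. A pattern with $m=0$ is a single word, and has $J=\emptyset$.

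Fix a deterministic automaton for $\preceq$. Choose $P\ge1$ such that $\xi^P$ and $\xi^{2P}$ induce the same state transformation for every word $\xi$. For $n\ge P$, the transformation of $\xi^n$ then depends only on $\xi$ and $n\bmod P$. For each pattern, choose a multiple $K$ of $P$ with $K\ge P+\max_i|\gamma_i|$, and put $G=(2m+1)K$.

Add to the list every pattern obtained by fixing one gap at a value below $G$. Repeat this for the new patterns, each with its own $K$ and $G$. The process terminates because the number of loops decreases. Afterwards:

**(C)** Every word of $D$ equals $z(q)$ for some listed pattern and some $q$ whose gaps are all at least that pattern's $G$.

A *cell* is a listed pattern together with a residue class $\Lambda=\rho+K\mathbb Z^m$. There are finitely many cells. Fix one. Call $q,q'\in\Lambda$ *close* if $q'-q\in\mathbb R^J$ and
$$g_i:=\min(q_i,q_i')-\max(q_{i-1},q_{i-1}')\ge K\qquad(1\le i\le m).$$

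**Lemma 4.1.** For close $q,q'\in\Lambda$, the truth of $z(q)\preceq z(q')$ depends only on $\operatorname{sgn}(q'-q)$.

*Proof.* Put $\delta=q'-q$. The pair $(z(q),z(q'))$ factors as
$$(\gamma_0,\gamma_0)\,(\alpha_1,\alpha_1)^{g_1}B_1\,(\alpha_2,\alpha_2)^{g_2}\cdots B_{m-1}\,(\alpha_m,\alpha_m)^{g_m}(\gamma_m,\gamma_m).$$
Here $B_i=(\gamma_i\alpha_{i+1}^{\delta_i},\ \alpha_i^{\delta_i}\gamma_i)$ if $\delta_i\ge0$. If $\delta_i<0$, use $|\delta_i|$ and exchange the two components.

Each $g_i$ is at least $P$, and its residue modulo $P$ is fixed by $\Lambda$. So the diagonal factors induce fixed transformations.

If $\delta_i>0$, both components of $B_i$ are $\ell$-periodic on the positions $[\ell|\gamma_i|,\ell\delta_i)$. Hence $B_i=\beta\,\xi^{\delta_i-|\gamma_i|}\beta'$, with $\beta,\xi,\beta'$ independent of $\delta_i$. Since $\delta_i$ is a positive multiple of $K$, the exponent is at least $P$ and has a fixed residue modulo $P$. The case $\delta_i<0$ is symmetric. Thus the transformation of $B_i$ depends only on $\operatorname{sgn}\delta_i$. ∎

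Let $C\subseteq\mathbb R^J$ consist of the vectors whose sign gives a true comparison in Lemma 4.1. Its sign vectors can be computed by running the automaton on one close pair for each sign.

Reflexivity gives $0\in C$. The set $C$ is also closed under addition. Given $\delta,\delta'\in C$, choose $\tilde\delta,\tilde\delta'\in K\mathbb Z^J$, coordinate by coordinate, so that $\tilde\delta,\tilde\delta',\tilde\delta+\tilde\delta'$ have the signs of $\delta,\delta',\delta+\delta'$. If $q$ has large enough gaps, then $q$, $q+\tilde\delta$ and $q+\tilde\delta+\tilde\delta'$ are pairwise close. Transitivity gives $\delta+\delta'\in C$.

The next lemma extends the comparisons to distant points, whose breakpoints may interleave.

**Lemma 4.2.** Let $q,q'\in\Lambda$ have all gaps at least $G$. If $\delta=q'-q$ lies in $C\cap mK\mathbb Z^J$, then $z(q)\preceq z(q')$.

*Proof.* Let $\varepsilon=\operatorname{sgn}\delta$, and let $n\le m$ be the number of its nonzero entries. Move from $q$ to $q'$ one coordinate at a time. First raise the coordinates with $\delta_i>0$, in decreasing order of $i$. This reaches the coordinatewise maximum of $q$ and $q'$. Then lower those with $\delta_i<0$, in increasing order of $i$.

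Each resulting point $q^0,\dots,q^n$ agrees with $q$ or $q'$ on an initial set of coordinates, and with their maximum on the rest. So all its gaps are at least $G$.

Let $\varepsilon^t$ be the restriction of $\varepsilon$ to the first $t$ coordinates moved, and put
$$\tilde q^{\,t}=q^t+tK\varepsilon-nK\varepsilon^t\in\Lambda.$$
Then $\tilde q^{\,0}=q$, $\tilde q^{\,n}=q'$ and $\|\tilde q^{\,t}-q^t\|_\infty\le mK$. If coordinate $i$ is moved at step $t$, then
$$\tilde q^{\,t}-\tilde q^{\,t-1}=K\varepsilon+(\delta_i-nK\varepsilon_i)e_i.$$
This vector has sign $\varepsilon$, because $|\delta_i|\ge mK$.

The points $q^{t-1},q^t$ differ in one coordinate, so their quantities $g_j$ are all at least $G$. Those of $\tilde q^{\,t-1},\tilde q^{\,t}$ are therefore at least $G-2mK=K$. Lemma 4.1 gives $z(\tilde q^{\,t-1})\preceq z(\tilde q^{\,t})$ for every $t$, and transitivity finishes the proof. ∎

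### 4.3 Matching chain covers and antichains

We now extract one dimension from $C$ that governs both bounds. The recursion resembles the construction of lexicographic ranking functions (Alias et al., 2010).

**Lemma 4.3.** Let $C\subseteq\mathbb R^J$ contain $0$ and be closed under addition, with membership depending only on signs. One can compute an integer $d$, a matrix $\Pi$ with $d$ rows of the form $e_i$ or $e_i\pm e_j$, and a $d$-dimensional rational subspace $A$, such that
$$\ker\Pi\subseteq C\cup(-C),\qquad A\cap C=\{0\}.$$

*Proof.* We use induction on $|J|$. Partition $J$ into three sets:

- $J_0$, the coordinates that vanish on $C$;
- $J_1$, those that take exactly one nonzero sign $\varepsilon_i$ on $C$;
- $J_2$, those that take both nonzero signs on $C$.

We claim that every $\delta$ vanishing on $J_0$, with $\varepsilon_i\delta_i>0$ on $J_1$, belongs to $C$. List the sign vectors in $C$ as $\sigma^1,\dots,\sigma^n$. For each $i$, there are positive numbers $c_{ti}$ with $\sum_tc_{ti}\sigma_i^t=\delta_i$. Each vector $(c_{ti}\sigma_i^t)_{i\in J}$ has sign $\sigma^t$, and so lies in $C$. Their sum is $\delta$, which proves the claim.

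If $J_1=\emptyset$, then $C=\mathbb R^{J_2}$. Take the rows $e_i$ for $i\in J_0$, and $A=\mathbb R^{J_0}$.

Otherwise, induction gives $d',\Pi',A'$ for $C'=C\cap\mathbb R^{J_2}$. Fix $j\in J_1$. Let $\Pi$ have the rows $e_i$ for $i\in J_0$, the rows $e_i-\varepsilon_i\varepsilon_je_j$ for $i\in J_1\setminus\{j\}$, and the rows of $\Pi'$. Put
$$A=\mathbb R^{J_0}\oplus\Big\{\delta\in\mathbb R^{J_1}:\sum_{i\in J_1}\varepsilon_i\delta_i=0\Big\}\oplus A'.$$
The number of rows and the dimension of $A$ both equal $d=|J_0|+|J_1|-1+d'$.

Let $\delta\in\ker\Pi$. It vanishes on $J_0$, and the numbers $\varepsilon_i\delta_i$, $i\in J_1$, have a common value. If this value is nonzero, the claim puts $\delta$ or $-\delta$ in $C$. If it is zero, then $\delta\in\ker\Pi'\subseteq C'\cup(-C')$.

Let $\delta\in A\cap C$. It vanishes on $J_0$. The numbers $\varepsilon_i\delta_i$, $i\in J_1$, are nonnegative and sum to zero, so they vanish too. Thus $\delta\in A'\cap C'=\{0\}$. ∎

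**Theorem 4.1.** Suppose $D$ is a finite union of patterns, and let $d$ be the largest integer given by Lemma 4.3 over all cells. Then $\operatorname{wid}(N)=\Theta(N^d)$. Moreover, every $\mathcal Q_k$ has a partition into chains, each named by $O(1)$ bits and $d$ integers in $[-2N,2N]$.

*Proof.* *Upper bound.* Fix $N$ and $k\le HN$. Write the representative of each $R\in\mathcal Q_k$ as $z(q)$, as in (C). Give $R$ the name
$$(\text{pattern},\ q\bmod mK,\ \Pi q).$$
Here $\Pi$ is the matrix of the cell containing $q$, applied to the coordinates in $J$. We pad $\Pi q$ with zeros to length $d$. For $m=0$, the pattern alone identifies $R$.

Suppose two residuals have the same name. The difference of their parameters lies in $\mathbb R^J$, because $N$ and $k$ agree. It also lies in $mK\mathbb Z^J$ and in $\ker\Pi\subseteq C\cup(-C)$. By Lemma 4.2, the residuals are comparable. The entries of $\Pi q$ lie in $[-2N,2N]$, since $0\le q_i\le N$.

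For larger $k$, use Proposition 3.1(i) and add the row index $j<H$ to the name. The empty residual can join any chain.

*Lower bound.* We may assume $d\ge1$. Take a cell attaining $d$, with $\rho\in[0,K)^m$. For large $n$, put $q_i=\rho_i+inK$, and consider the points
$$q+\delta,\qquad \delta\in A\cap K\mathbb Z^J,\quad\|\delta\|_\infty\le(n-2)K/2.$$
There are $\Omega(n^d)$ of them, since $A$ is rational of dimension $d$. They have the same $N$ and $k$. They are pairwise close, because the gaps of $q$ are at least $(n-1)K$.

The difference of two distinct points lies in $A\setminus\{0\}$, and hence in neither $C$ nor $-C$. By Lemma 4.1, their residuals form an antichain. The resolutions $N=\text{const}+\ell mKn$ form an arithmetic progression, so Lemma 3.1 gives $\operatorname{wid}(N)=\Omega(N^d)$ for all $N$. ∎

## 5 Online Control Synthesis

### 5.1 Tubes of residual tasks

For a residual $R$ and $\sigma\in\Sigma$, put $\sigma^{-1}R=\{v:\sigma v\in R\}$. Given a system, let $\mathbb X(R)$ be the set of states from which some policy forces the signal into $R$. These sets increase with $R$. They satisfy $\mathbb X(\emptyset)=\emptyset$ and
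$$\mathbb X(R)=\{x:\exists u\in U\ \forall w\in W,\ f(x,u,w)\in\mathbb X(\lambda(x)^{-1}R)\}.\tag{1}$$
They play the role of the reachable tubes, and lie in the original state space. For a bounded task, (1) is a finite backward recursion.

### 5.2 The controller and its optimality

Fix a partition of each $\mathcal Q_k$ into chains. The controller stores only the name of a chain.

**Algorithm 1.** Start with the chain containing $L_N$. At each time $k$:

1. Measure $x_k$. Find the least $R_k$ in the stored chain with $x_k\in\mathbb X(R_k)$.
2. Put $R_k^+=\lambda(x_k)^{-1}R_k$.
3. Apply any $u_k$ such that $f(x_k,u_k,w)\in\mathbb X(R_k^+)$ for all $w\in W$.
4. Store the name of the chain of $\mathcal Q_{k+1}$ containing $R_k^+$.

The following proposition adapts the theorem of Colcombet et al. (2014) to state labels and time-varying controllers. The argument is theirs. Singular intervals are allowed here.

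**Proposition 5.1.** For every task, Algorithm 1 is feasible at every step and enforces the task whenever it is robustly satisfiable from $x_0$. Moreover,
$$\operatorname{wid}(N)/|\Sigma|^2\le\operatorname{mem}_\Phi(N)\le\operatorname{wid}(N).$$
The lower bound already holds for finite systems.

*Proof.* Let $y_k=\lambda(x_0)\cdots\lambda(x_{k-1})$. We show that the stored chain always contains some $R\subseteq R(y_k)$ with $x_k\in\mathbb X(R)$. This holds initially with $R=L_N$.

If it holds at time $k$, then $R_k$ exists and $R_k\subseteq R(y_k)$. Equation (1) makes step 3 feasible. It follows that $x_{k+1}\in\mathbb X(R_k^+)$ and $R_k^+\subseteq R(y_{k+1})$, which completes the induction.

Every $R(y_k)$ is therefore nonempty. Since $L_N$ is closed, the signal lies in $L_N$. Choosing minimum chain partitions gives the upper bound.

For the lower bound, represent an antichain of $\mathcal Q_k$ by histories. At least a fraction $|\Sigma|^{-2}$ of them share their first and last letters. Call these $y^1,\dots,y^n$. We may assume $n\ge2$, so that $k\ge3$. For $i\ne j$, choose $v_{ij}\in R(y^i)\setminus R(y^j)$. These sets are $\omega$-regular for fixed $N$, so the $v_{ij}$ can be taken ultimately periodic.

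Construct a finite system as follows. From $x_0$, the disturbance selects one of $n$ paths spelling $y^1,\dots,y^n$. All these paths end in the same state. There the input selects an index $i$, the disturbance selects $j\ne i$, and the system spells $v_{ij}$.

Selecting $i$ after $y^i$ enforces the task. A controller with fewer than $n$ memory states selects the same index $i$ after two different histories. One of them is $y^j$ with $j\ne i$. The disturbance can then produce $y^jv_{ij}\notin L_N$. ∎

**Theorem 5.1.** From a nonsingular task $\Phi$ and its alphabet $\Sigma$, one can compute $d(\Phi)\in\{0,1,2,\dots\}\cup\{\infty\}$ with the following properties.

(i) If $d=d(\Phi)$ is finite, then
$$\operatorname{mem}_\Phi(N)=\Theta(N^d).$$
For every system and every $N$, Algorithm 1 enforces $\Phi$ from every state from which it is robustly satisfiable. It uses $N^{O(1)}$ sets $\mathbb X(R)$, and stores $O(1)$ bits and $d$ integers in $[-2N,2N]$. If $d\ge1$, then $O(1)$ bits and $d-1$ integers of size $O(N)$ do not suffice for all systems.

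(ii) If $d(\Phi)=\infty$, then $\operatorname{mem}_\Phi(N)=2^{\Theta(N)}$. In particular, no fixed number of integers of size $O(N)$ suffices.

*Proof.* Compute $D$ and apply the growth dichotomy. In the exponential case, put $d(\Phi)=\infty$ and use Propositions 4.1 and 5.1.

Otherwise, compute the cells, their cones and the integer $d$ of Theorem 4.1. Run Algorithm 1 with the chains of that theorem. Proposition 5.1 gives correctness and both memory bounds. The language $D$ has polynomially many words of length $N$, so Proposition 3.1(i) bounds the total number of residuals polynomially. Finally, $O(1)$ bits and $d-1$ integers of size $O(N)$ take only $O(N^{d-1})$ values. ∎

**Remark 5.1.** Each register holds a breakpoint, or a sum or difference of two breakpoints. These belong to a representative history whose residual is at least as demanding as the true one. They need not be times of events in the actual run.

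**Remark 5.2.** Suppose $\Sigma$ consists of the assignments realized by given predicates on $\mathbb R^n$. A finite system embeds in $\mathbb R^{n+1}$, with the extra coordinate separating its states, and $f$ extends to a polynomial by interpolation. The lower bounds thus hold within the model of Yu et al. (2021), with finite $U$ and $W$. A particular system may need less memory.

## 6 Case Studies

In this section, $\Sigma$ contains all truth assignments.

### 6.1 Nonsingular tasks

**Example 6.1 (Nestings with exponent zero).** Unless $\mathsf F_{[a_1,b_1]}\mathsf G_{[a_2,b_2]}\mu$ is already satisfied, its residual at time $k$ depends only on the length of the current run of $\mu$, and increases with it. Its width is therefore one. By negation, the same holds for $\mathsf G_{[a_1,b_1]}\mathsf F_{[a_2,b_2]}\mu$. Time-varying state feedback is complete for both.

The formula $(\mathsf G_{[a_1,b_1]}\mu_1)\mathsf U_{[a_2,b_2]}\mu_2$ holds exactly when $\mu_2$ has a first occurrence $t$ in $[a_2N,b_2N]$ and $\mu_1$ holds on $[a_1N,t+b_1N]$. At a given time, the histories in which $t$ has not been observed have at most one nonempty residual. The residuals of the other histories form a chain. Thus one bit suffices.

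The last two patterns are the ones singled out for exclusion in Yu et al. (2021).

**Example 6.2 (Patrolling).** Consider $\mathsf G_{[0,\infty)}\bigwedge_{i=1}^n\mathsf F_{[0,1]}\mu_i$. Its nonempty residuals correspond to vectors of remaining deadlines in $\{0,\dots,N\}^n$, ordered coordinatewise. All vectors occur once $k\ge N$. Fixing $n-1$ coordinates gives a chain, and fixing their total sum gives an antichain. Hence $d=n-1$, and every finite value of $d$ occurs.

**Example 6.3 (Exponential memory).** Consider $\mathsf F_{[0,1]}(\mu_1\wedge\mathsf G_{[1,2]}\mu_2)$, a dual of the example of Maler et al. (2005). Take a history of length $N$ in which $\mu_1$ holds exactly on $S\subseteq[0,N)$. For $t<N$, continue with $\mu_1$ false and with $\mu_2$ true exactly on $[t+N,t+2N]$. This continuation is accepted exactly when $t\in S$.

The sets of size $\lfloor N/2\rfloor$ give an antichain, so $d=\infty$. This formula belongs to the fragment of Yu et al. (2021). No controller with a fixed number of activation times and flags is therefore complete for that fragment.

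For the remaining constructions, let $\tau(\theta)$ be the first instant in $[0,N]$ at which $\theta$ holds, or $\infty$ if there is none. At time $0$:

- $(\neg\theta_2)\mathsf U_{[0,1]}\theta_1$ expresses $\tau(\theta_1)<\tau(\theta_2)$;
- $\operatorname{at}(\theta,\chi):=(\neg\theta\vee\chi)\mathsf U_{[0,1]}(\theta\wedge\chi)$ expresses that $\tau(\theta)$ is finite and $\chi$ holds there.

Boolean combinations of the first formula express lexicographic comparisons of tuples of such instants.

**Example 6.4 (Control versus monitoring).** Consider the nonsingular formula expressing
$$\big(\tau(\mathsf F_{[0,2]}\eta_i)\big)_{i\le n}\le_{\rm lex}\big(\tau(\xi_i)\big)_{i\le n}.$$
Histories of length $N+1$ without any $\eta_i$ give at least $(N+1)^n$ residuals. So an exact monitor needs at least $n$ integers of size $O(N)$.

Now group the histories of a given length by which $\tau(\xi_i)$ are known, which $\eta_i$ have occurred, and the outcomes of the coordinate comparisons for which both sides are known. There are $O(1)$ groups. Within a group, the residual depends only on the remaining known $\tau(\xi_i)$, and increases with their lexicographic order. Hence $d=0$ for every $n$.

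### 6.2 Singular intervals and fractional exponents

**Theorem 6.1.** For all integers $1\le r\le p$, there is a bounded formula $\varphi$, using only the intervals $[0,1]$ and $[2,2]$, such that
$$\operatorname{mem}_\varphi(N)=\Theta\big(N^{\,r+1-r/p}\big).$$

*Proof.* *Step 1: the formula.* Use predicates $\mu,\xi_1,\dots,\xi_p,\eta_1,\dots,\eta_r$, and write $\theta'=\mathsf F_{[2,2]}\theta$. Let $B,B'\in\{0,1\}^{N+1}$ be the truth values of $\mu,\mu'$ on $[0,N]$. Put $Y=(\tau(\xi_i))_{i\le p}$ and $Z=(\tau(\eta_j))_{j\le r}$. Define $Y',Z'$ in the same way from the primed formulas. A *run* is a maximal interval of ones.

Let $\chi$ state that all entries of $Y$ and $Y'$ are finite and lie in one run of $B$, that $Y'\le_{\rm lex}Y$, and that $Z'\le_{\rm lex}Z$. Let $\varphi$ state
$$B'<_{\rm lex}B\quad\text{or}\quad(B'=B\text{ and }\chi).$$

The first alternative is $\operatorname{at}(\neg(\mu\leftrightarrow\mu'),\mu)$. The equality $B'=B$ is $\mathsf G_{[0,1]}(\mu\leftrightarrow\mu')$, and finiteness of $\tau(\theta)$ is $\mathsf F_{[0,1]}\theta$. The run condition requires $\operatorname{at}(\theta_1,\mu\,\mathsf U_{[0,1]}\theta_2)$ whenever $\tau(\theta_1)\le\tau(\theta_2)$, for all $\theta_1,\theta_2$ among the $\xi_i,\xi_i'$. So $\varphi$ has the required form. By Proposition 5.1, it remains to estimate its width.

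*Step 2: lower bound.* Put $s=\lfloor N^{r/p}\rfloor$. Fix a word $B$ with $\lfloor(N+1)/(s+1)\rfloor$ runs of length $s$. For each run, list the $s^p\le N^r$ tuples $Y$ within it in increasing lexicographic order. Assign to them strictly decreasing tuples $Z$. This defines $\Omega(Ns^{p-1})=\Omega(N^{r+1-r/p})$ histories of length $N+1$.

For such a history $\tilde y$, take a continuation that repeats $\tilde y$ on $[2N,3N]$. It is accepted after a history $y$ of the family exactly when the runs agree, $\tilde Y\le_{\rm lex}Y$ and $\tilde Z\le_{\rm lex}Z$. By construction, this happens exactly when $y=\tilde y$. The residuals thus form an antichain.

*Step 3: upper bound.* For $k>3N$, every residual is empty or full. For the other $k$, put
$$I=\begin{cases}[0,\min(k,N+1)),&k\le2N,\\ [k-2N,N],&2N<k\le3N.\end{cases}$$
These are the positions whose unprimed letter has been read and whose primed letter has not.

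Consider an antichain with at least two elements. In none of its histories have $B$ and $B'$ already been seen to differ, since the residual would then be empty or full. Suppose two of its histories $y,\tilde y$ satisfy $B|_I<_{\rm lex}\tilde B|_I$. A continuation accepted after $y$ has $B'\le_{\rm lex}B$, so it satisfies the strict alternative after $\tilde y$. This gives $R(y)\subseteq R(\tilde y)$, a contradiction. Thus $B|_I$ is common to the antichain.

Divide its histories into $O(1)$ types by recording:

- which entries of $Y,Z$ lie in $I$, and which are known to be infinite;
- which entries of $Y,Z,Y',Z'$ lie before $I$, and their relative order;
- whether the entries of $Y,Y'$ before $I$ lie in one run, and whether that run reaches the position preceding $I$.

Within a type, the residual depends only on the entries of $Y$ and $Z$ that lie in $I$. There are three cases.

- If no entry of $Y$ lies in $I$, the residuals form a chain, ordered by the subtuple of $Z$.
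- If the entries of $Y$ in $I$ do not lie in one run of $B|_I$, then $\chi$ always fails. This gives a single residual.
- Otherwise, fix their run, of length $s$. Increasing either subtuple lexicographically increases the corresponding full tuple and preserves the run condition. So the residual is monotone on a product of two chains, of sizes at most $s^p$ and $(N+1)^r$.

In the last case, a run contributes at most
$$\min\{s^p,(N+1)^r\}\le s\,(N+1)^{r-r/p}$$
elements to the antichain. The run lengths sum to at most $N+1$. Summing over runs and types gives $O(N^{r+1-r/p})$. ∎

## 7 Conclusion

Every nonsingular task $\varphi_0\wedge\mathsf G_{[0,\infty)}\varphi_1$, with $\varphi_0,\varphi_1$ bounded, has a computable memory exponent. When finite, it is an integer. It equals the least number of registers of size $O(N)$ that a complete online controller needs, in addition to a bounded number of bits. Singular intervals destroy integrality, even for bounded formulas.

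The results concern growth in $N$ for a fixed task. We have not given efficient bounds on the constants or on the cost of computing the exponent. Two further questions remain open here: whether every bounded formula with singular intervals and polynomial memory has a rational exponent, and whether the classification extends to unbounded eventualities.
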